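# The Breakdown Point of Robust Matrix Factorization with Nonconvex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nonconvex penalties have been proposed as the loss in robust matrix factorization (RMF) on the ground that they resist outliers better than the $\ell_1$-loss. In this paper, we ask how many more outliers they can resist in the worst case. For an $n\times n$ matrix of rank $r\ge\log n$ with Gaussian factors, observed at order $nr\log n$ or more random positions, we determine the largest fraction of adversarial outliers per row and column under which the global minimizer is exact. One formula gives this fraction, up to absolute constants, for every concave loss. It is of order $r^{-1/2}$ for the $\ell_1$-loss, $r^{-q/(1+q)}$ for the $\ell_q$-loss, $\log\log r/\log r$ for the log-sum penalty, and constant for the Geman and Laplace penalties. The gain disappears if a fixed linear term is added to a bounded penalty, or if the rank is overestimated by one.

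**Index Terms**—Robust matrix factorization, Nonconvex loss, Breakdown point, Matrix completion

## I. INTRODUCTION

Robust matrix factorization (RMF) fits a low-rank product $UV^\top$ to incomplete data containing gross errors. The usual loss is the $\ell_1$-loss [2], [3]. Yao [1] replaced it by a concave penalty, such as the Geman, Laplace or log-sum penalty (LSP), and proved that the resulting RMF-NP algorithm produces critical points. The improvement in robustness was shown by experiments with random outliers.

However, it is not clear that the model tolerates more outliers in the worst case, or that the choice of penalty matters. In sparse recovery, a concave penalty is never worse than $\ell_1$ [4]. But if its slope at zero is finite, it behaves like $\ell_1$ on small inputs, and an adversary is free to choose those.

Existing recovery theory does not settle the question. For adversarial outliers, the guarantees for convex programs [5] and thresholding algorithms [6], [7] allow a fraction $O(1/(\mu r))$ per row and column, where $\mu\ge1$ is the incoherence. Nonconvex thresholding rules are analyzed in [8] within the same framework. Constant fractions are obtained in [9], [10] for randomly placed outliers. The identifiability result of [11] for randomly sampled matrices assumes generic outlier values and a very wide matrix. Closest to our model is [12]. It shows that the true factors locally minimize the unregularized $\ell_1$ objective under randomly placed outliers, and notes that they need not minimize it globally.

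In this paper, we determine the breakdown point of the model of [1] for every concave loss $\phi$. Up to absolute constants, it is the largest $a\le1$ such that
$$a\,\phi(x)\le\phi(a^{-1/2})+\frac{\phi(\sqrt r)}{r}\,x\qquad\text{for all }x\ge0 .$$
This is at least $r^{-1/2}$, so on Gaussian factors every concave loss goes beyond the $1/r$ guarantees above. The outliers may depend on the matrix and on the sampling pattern. The number of observations is within a logarithmic factor of the number of parameters. Unlike [5]–[7], our results concern global minimizers, and we give no efficient algorithm for finding them.

**Notation:** $c,C$ are positive absolute constants, $a\lesssim b$ means $a\le Cb$, and $\asymp$ means both directions. The spectral (or Euclidean), Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The identity is $\mathrm{Id}$. The $i$th row of $A$ is $A_i$, and $\|A\|_{\rm av}=\frac1n\sum_i\|A_i\|$. The matrices $A_I$ and $X_{IJ}$ keep the rows in $I$, respectively the entries in $I\times J$, and are zero elsewhere.

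## II. REVIEW: RMF-NP MODEL

Let $\Omega$ be the observed positions of $M\in\mathbb R^{n\times n}$, with indicator matrix $W$. The model of [1] is
$$\min_{U,V\in\mathbb R^{n\times r}}H(U,V)\equiv\sum_{(i,j)\in\Omega}\phi\big(|M_{ij}-[UV^\top]_{ij}|\big)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big).\tag{1}$$
Over the factorizations of a fixed $X$, the least value of the regularizer is $\lambda\|X\|_*$. In [1], $\phi$ is smooth and strictly increasing. We need less.

**Assumption 1.** $\phi$ is continuous, concave and nondecreasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi\not\equiv0$.

Such a function is subadditive, $\phi(x)/x$ is nonincreasing, and for $t>0$,
$$\phi(t)\min(x/t,1)\le\phi(x)\le\phi(t)(1+x/t).\tag{2}$$
If $\psi$ satisfies Assumption 1 and is bounded, then
$$\psi(x)=\int\min(x/t,1)\,d\pi(t),\tag{3}$$
where $d\pi(t)=-t\,d\psi'(t)$ is a measure of total mass $\sup\psi$.

## III. BREAKDOWN ANALYSIS

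Section III-A gives the data model, and Section III-B defines the critical fraction. Section III-C describes the matrices that compete with the truth, and Section III-D handles missing entries. Section III-E bounds what a competitor can gain on the outliers. The main results are in Section III-F. Proofs are in Appendix B.

### A. Data Model

We use Gaussian factors, as in the synthetic experiments of [1]. Let $\rho=\max(r,\log n)$, with $n\ge2$.

**Assumption 2.** $X^*=U^*V^{*\top}$, where $U^*,V^*\in\mathbb R^{n\times r}$ have independent $\mathcal N(0,1)$ entries. Each position is observed independently with probability $p$, and $d=np\ge C_0\rho\log n$ for a large absolute constant $C_0$.

All results below are under these two assumptions. They hold on one event of probability at least $1-Cn^{-2}$, which does not depend on $\phi$.

**Definition III.1.** A set $S\subseteq\Omega$ is *$\alpha$-sparse* if it has at most $\alpha d$ elements in each row and column. $M$ is *$\alpha$-corrupted* if it equals $X^*$ on $\Omega\setminus S$ for such an $S$. The *breakdown point* $\alpha^*(\phi)$ is the supremum of the $\alpha\le1$ for which some $\lambda\ge0$ has the following property: for every $\alpha$-corrupted $M$, the minimum of (1) is attained, and only where $UV^\top=X^*$.

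By Gaussian concentration [13] and Chernoff's bound, we may assume the following.

- The singular values of $U^*$ and $V^*$ lie in $[0.9\sqrt n,1.1\sqrt n]$, and their rows have norm $\lesssim\sqrt\rho$.
- $\Omega$ is $2$-sparse. If $\Omega_i$ is the set observed in row $i$, then $\|V^*_{\Omega_i}\|\le3\sqrt d$. The same holds for columns and $U^*$.

Define the averages
$$\langle Y\rangle=\frac1{n^2}\sum_{i,j}|Y_{ij}|,\qquad\langle Y\rangle_S=\frac1{nd}\sum_{(i,j)\in S}|Y_{ij}| .$$
Inside these brackets, scalar functions act on the absolute values of the entries. Put $m_t(Y)=\langle\min(|Y|/t,1)\rangle$, and define $m_t^S$ in the same way. Both are subadditive in $Y$, and $t\,m_t$ and $t\,m^S_t$ are nondecreasing in $t$.

For $\alpha$-sparse $S$, including $S=\Omega$ with $\alpha=2$,
$$\langle AV^{*\top}\rangle_S\lesssim\min(\sqrt\alpha,\alpha\sqrt\rho)\|A\|_{\rm av},\qquad\langle R\rangle_S\le\alpha\|R\|_*/n.\tag{4}$$
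The first bound is Cauchy–Schwarz in each row, and also holds for $U^*B^\top$. The second holds because a sign matrix supported on $S$ has spectral norm at most $\alpha d$.

### B. The Critical Fraction

**Definition III.2.** For real $r\ge1$, $\alpha_\phi(r)$ is the largest $a\in(0,1]$ such that
$$a\,\phi(x)\le\phi(a^{-1/2})+x\,\phi(\sqrt r)/r\qquad\text{for all }x\ge0.\tag{5}$$

If (5) holds for $a$, it holds for all smaller values. It holds for $a=r^{-1/2}$: the second term suffices when $x\ge\sqrt r$, and $a\phi(x)\le\phi(1)$ otherwise. Thus $\alpha_\phi(r)\ge r^{-1/2}$.

**Remark III.1.** The three terms of (5) describe an attack. The adversary adds $x$ on $1/a$ diagonal blocks, and fitting these blocks saves $a\phi(x)$. To do so, the factorization must give up $1/a$ true directions, which costs about $\phi(a^{-1/2})$. It also pays $\lambda x/d$ to the regularizer. Finally, $\lambda/d$ cannot be much above $\phi(\sqrt r)/r$, or the zero matrix beats the truth. The work below shows that no attack is better by more than a constant.

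### C. Structure of Competing Matrices

Let $g(x)=x/(1+x)$, applied spectrally to positive semidefinite matrices, and let $\delta=10^{-3}$. The first Lemma says that sparse vectors cannot align with the true factors, however ill-conditioned they are.

**Lemma III.1.** There is an absolute $\eta\in(0,1/4)$ such that, for every $Z$ with $n$ rows and at most $\eta n$ nonzeros in each column,
$$\operatorname{tr}\big(U^{*\top}g(ZZ^\top)U^*\big)\le\tfrac12\delta n\operatorname{tr}g(ZZ^\top).$$
The same holds for $V^*$.

From now on, $X$ is any matrix of rank at most $r$, and $\Delta=X-X^*$. For $x\in\mathbb R^n$, let $\mathrm{top}(x)$ be the $\lceil\eta n\rceil$th largest of the $|x_j|$. Let $\tau_i$ and $\tau_j'$ be its values on row $i$ and column $j$ of $\Delta$. Put $\tau=\max\{\mathrm{top}((\tau_i)_i),\mathrm{top}((\tau'_j)_j)\}$. These quantiles ignore the largest entries of $\Delta$, yet they control a factorization of $X$.

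**Proposition III.2.** We can write $X=(U^*+A)(V^*+B)^\top+L$ with
$$\operatorname{rank}L\lesssim\tau^2,\qquad\|A_i\|\lesssim\tau_i+\zeta_i,\qquad\|B_j\|\lesssim\tau'_j+\zeta'_j,$$
where $\sum_i\zeta_i^2+\sum_j\zeta_j'^2\lesssim n\tau^2$. Moreover, for each $t>0$ and $\mu=m_t(\Delta)$, there are sets $I,J$ with
$$\begin{aligned}|I^c|+|J^c|&\lesssim n\mu,&\|A_I\|_{\rm av}+\|B_J\|_{\rm av}&\lesssim t\mu,\\ \operatorname{rank}L_{IJ}&\lesssim t^2\mu,&\|A_I\|_F^2+\|B_J\|_F^2&\lesssim nt^2\mu.\end{aligned}\tag{6}$$

### D. Handling Missing Entries

Define the norm
$$\|Y\|_\#=\min\Big\{\|A\|_{\rm av}+\|B\|_{\rm av}+\frac{\|R\|_*}{n\sqrt\rho}:\ Y=AV^{*\top}+U^*B^\top+R\Big\}.$$

**Lemma III.3.** Fix $\epsilon\in(0,1/2]$. If $C_0$ is large enough, then for all matrices $Y,L$ and all $t>0$,
$$|m_t^\Omega(Y+L)-m_t(Y+L)|\le\epsilon\Big[m_t(Y+L)+\frac{\|Y\|_\#}{t}+\frac{\operatorname{rank}L}{\rho}\Big].$$

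Proposition III.2 lets us absorb the last two terms. We fix $\epsilon$ as a small absolute constant in the proof of the next result.

**Proposition III.4.** For $0<t\le\sqrt\rho$, we have $m_t(\Delta)\lesssim m_t^\Omega(\Delta)$.

### E. Bounding the Gain on Outliers

Inequality (5) bounds $\phi$ by a bounded part plus a linear part. The rank constraint controls the first, and the regularizer controls the second. Let $S$ be any $\alpha$-sparse set.

**Proposition III.5.** Let $1\le s\le\rho^{1/4}$ and $\beta=\alpha s^2\le1$. For every $t>0$,
$$m_t^S(\Delta)\lesssim\sqrt\beta\,m_t^\Omega(\Delta)+\alpha\,m_s^\Omega(\Delta).$$

**Proposition III.6.** There is an absolute $C_1$ such that, whenever $X=UV^\top$,
$$\Gamma\equiv\frac1n\Big[\frac{\|U\|_F^2+\|V\|_F^2}2-\|X^*\|_*\Big]+C_1\rho\,m^\Omega_{\sqrt\rho}(\Delta)$$
satisfies $\Gamma\ge0$ and $\langle\Delta\rangle_S\lesssim\alpha\Gamma$.

### F. Main Results

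Let $H^*$ be the least value of (1) over the factorizations of $X^*$.

**Theorem III.7.** There are absolute $c_1,c_2>0$ with the following property. Let $\lambda=c_1d\,\phi(\sqrt\rho)/\rho$ and $\alpha\le c_2\alpha_\phi(\rho)$. Suppose that $M=X^*+N$ on $\Omega\setminus S$, where $S$ is $\alpha$-sparse and $N$ is any matrix. Then, for all $U,V$ and $\Delta=UV^\top-X^*$,
$$\frac{H(U,V)-H^*}{nd}\ge c\,\big\langle\phi(\min(|\Delta|,\sqrt\rho))\big\rangle-2\langle\phi(N)\rangle_\Omega .$$
In particular, if $N=0$, every point with $H(U,V)\le H^*$ satisfies $UV^\top=X^*$.

**Theorem III.8.** There is an absolute $C_2$ such that, if $\alpha=C_2\alpha_\phi(r)\le1$, a single $\alpha$-corrupted $M$ gives $\inf H<H^*$ for every $\lambda\ge0$.

Thus tuning $\lambda$ after seeing the data does not help. Together, the two Theorems answer our question.

**Corollary III.9.** If $r\ge\log n$, then $\alpha^*(\phi)\asymp\alpha_\phi(r)$ simultaneously for all $\phi$.

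## IV. COMPARISON OF PENALTIES

### A. Exact Rank

Table I evaluates Corollary III.9 as $r$ grows, with the parameters of each penalty fixed. The calculations are in Appendix A.

**TABLE I.** Order of the breakdown point.

| Loss | $\phi(x)$ | $\alpha^*(\phi)$ |
|---|---|---|
| $\ell_1$ | $x$ | $r^{-1/2}$ |
| $\ell_q$, $0<q<1$ | $x^q$ | $r^{-q/(1+q)}$ |
| LSP | $\log(1+x/\theta)$ | $\log\log r/\log r$ |
| Geman | $x/(x+\theta)$ | $1$ |
| Laplace | $1-e^{-x/\theta}$ | $1$ |
| MCP, SCAD, capped-$\ell_1$ | bounded | $1$ |
| Modified MCP, SCAD | bounded $+\,\delta_0x$ | $r^{-1/2}$ |

The $\ell_1$-loss has the smallest possible order, and bounded penalties improve on it by a factor $\sqrt r$. Among the three main penalties of [1], LSP is strictly weaker than the other two. The last row is the modification used in [1] to make MCP and SCAD strictly increasing. For any fixed $\delta_0>0$, it returns them to the order of the $\ell_1$-loss.

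### B. Overestimated Rank

The first term on the right of (5) is the price of giving up true directions. A spare column removes this price.

**Proposition IV.1.** If $U$ and $V$ in (1) have more than $r$ columns, the breakdown point is at most
$$\frac Cr\max\Big\{1,\frac{\phi(\sqrt r)}{\phi'(0+)}\Big\}.$$

This is $O(r^{-1/2})$ for every loss, $O(\log r/r)$ for LSP, and $O(1/r)$ for the Geman and Laplace penalties. We do not prove a matching lower bound in this case.

## V. CONCLUSION

In this paper, we found the breakdown point of RMF on Gaussian factors for every concave loss, up to absolute constants. Nonconvex penalties are more robust than the $\ell_1$-loss in the worst case, by a factor of up to $\sqrt r$. The gain depends on the growth of the penalty and on using the correct rank. Whether RMF-NP reaches the global minimizer at these outlier levels is not addressed here.

## REFERENCES

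[1] Q. Yao, "Efficient robust matrix factorization with nonconvex penalties." Later version: Q. Yao and J. Kwok, "Scalable robust matrix factorization with nonconvex loss," arXiv:1710.07205.

[2] A. Eriksson and A. van den Hengel, "Efficient computation of robust low-rank matrix approximations in the presence of missing data using the $L_1$ norm," in *CVPR*, 2010.

[3] Z. Lin, C. Xu, and H. Zha, "Robust matrix factorization by majorization minimization," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2018.

[4] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, 2007.

[5] D. Hsu, S. Kakade, and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Trans. Inf. Theory*, 2011.

[6] P. Netrapalli, U. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain, "Non-convex robust PCA," in *NIPS*, 2014.

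[7] Y. Cherapanamjeri, K. Gupta, and P. Jain, "Nearly optimal robust matrix completion," in *ICML*, 2017.

[8] T. Wang and K. Wei, "Leave-one-out analysis for nonconvex robust matrix completion with general thresholding functions," arXiv:2407.19446.

[9] E. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, 2011.

[10] X. Li, "Compressed sensing and matrix completion with constant proportion of corruptions," arXiv:1104.1041.

[11] M. Ashraphijuo, V. Aggarwal, and X. Wang, "On deterministic sampling patterns for robust low-rank matrix completion," arXiv:1712.01628.

[12] P. Gong, L. Lai, and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333.

[13] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, 2001.

[14] H. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

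[15] N. Alon, "Tools from higher algebra," in *Handbook of Combinatorics*, 1995.

[16] P. Massart, "About the constants in Talagrand's concentration inequalities for empirical processes," *Ann. Probab.*, 2000.

[17] M. Dereziński, R. Khanna, and M. Mahoney, "Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method," in *NeurIPS*, 2020.

[18] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, 1960.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[20] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[21] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *STOC*, 2004.

## APPENDIX A: CRITICAL FRACTIONS OF COMMON PENALTIES

Write $\nu=\phi(\sqrt r)/r$. In this Appendix, constants may depend on the parameters of the penalty.

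### A. Powers

For $\phi(x)=x$, (5) holds exactly when $a\le r^{-1/2}$. For $\phi(x)=x^q$, we have $\nu=r^{q/2-1}$ and
$$\sup_x(ax^q-\nu x)\asymp a^{1/(1-q)}\nu^{-q/(1-q)} .$$
Comparing with $a^{-q/2}$ gives the threshold $a^{(1+q)(2-q)/2}\asymp r^{-q(2-q)/2}$.

### B. LSP

Here $\nu\asymp\log r/r$. For $a\ge r^{-1/2}$ and large $r$,
$$\sup_x(a\phi(x)-\nu x)=a\log\frac a{\nu\theta}-a+\nu\theta\asymp a\log r .$$
Since $\phi(a^{-1/2})\asymp\log(2/a)$, the threshold is $a\asymp\log\log r/\log r$.

### C. Bounded and Modified Penalties

If $\phi$ is bounded, (5) holds for $a=\phi(1)/\sup\phi$. If $\phi=\phi_0+\delta_0x$ with $\phi_0$ bounded, letting $x\to\infty$ in (5) gives
$$a\le\nu/\delta_0\le r^{-1/2}+\sup\phi_0/(\delta_0r).$$

## APPENDIX B: PROOFS

We use two standard results.

- *Warren's bound* [14], [15]: $m\ge v$ real polynomials of degree at most $D$ in $v$ variables realize at most $(8eDm/v)^v$ sign patterns in $\{-,0,+\}^m$.
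- *Talagrand's inequality* [16]: let $T$ be a supremum of absolute sums of centered functions of independent variables. If the summands are bounded by $b$ and each sum has variance at most $v$, then $T\lesssim\mathbb ET+\sqrt{vx}+bx$ with probability at least $1-e^{-x}$.

### A. Lemma III.1

*Proof.* We first show that every $k$-dimensional space spanned by vectors with at most $\eta n$ nonzeros has an orthonormal basis $F$ with
$$\|F^\top U^*\|_F^2\le\delta nk/2.\tag{7}$$
Since $\|U^*\|_F^2\le2nr$, we may assume $1\le k\le4r/\delta$. Write $F=ZG$, with $G$ invertible and the columns of $Z$ supported on sets of size $\lfloor\eta n\rfloor$. There are at most $(e/\eta)^{\eta nk}$ choices of these sets. Fix one.

Row $F_i$ lies in the span $E_i(G)$ of those rows of $G$ whose index is allowed in row $i$ of $Z$. The dimensions of these spaces sum to at most $\eta nk$. Each entry of the projector onto $E_i(G)$ is a ratio of polynomials in $G$ of degree at most $2k$, with a positive denominator. Compare these entries with all multiples of $n^{-2}$ in $[-1,1]$. By Warren's bound there are at most $n^{Ck^2}$ outcomes. Choose a representative $G_0$ for each.

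Projecting each $F_i$ onto $E_i(G_0)$ moves $F$ by at most $k^{3/2}n^{-2}\le n^{-1/2}$ in Frobenius norm. The result has spectral norm at most $2$ and lies in the linear space $\prod_iE_i(G_0)$. The spectral unit ball of this space has a $\frac12$-net of size at most $5^{\eta nk}$. Hence
$$\|F^\top U^*\|_F\le2+4\max_{F'}\|F'^\top U^*\|_F,$$
where $F'$ runs over all the nets.

Each $\|F'^\top U^*\|_F$ is $1$-Lipschitz in $U^*$ and has mean at most $\sqrt{kr}$. So the maximum exceeds $\sqrt{kr}+\sqrt{\delta nk}/10$ with probability at most
$$\exp\big(k[\eta n\log(5e/\eta)+Ck\log n-\delta n/200]\big)\le e^{-\delta nk/400},$$
for small $\eta$ and large $C_0$. Summing over $k$ proves (7).

Next we use a determinantal averaging identity (see [17]). For any $Z$, choose a set $T$ of columns with probability proportional to their Gram determinant, and let $P_T$ project onto their span. By the Cauchy–Binet formula,
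$$\mathbb E\|(\mathrm{Id}-P_T)x\|^2=\frac{\det(\mathrm{Id}+ZZ^\top+xx^\top)}{\det(\mathrm{Id}+ZZ^\top)}-1=x^\top(\mathrm{Id}+ZZ^\top)^{-1}x .$$
Thus $\mathbb EP_T=g(ZZ^\top)$. Averaging (7) proves the Lemma. The proof for $V^*$ is the same. ∎

### B. Proposition III.2

*Proof.* In Steps 1–3, let $I=\{i:\tau_i\le\tau\}$ and $J=\{j:\tau'_j\le\tau\}$. Their complements have fewer than $\eta n$ elements. Lemma III.1 for one column gives $\|U^*_{I^c}\|^2\le\delta n/2$, and likewise for $V^*$. So $U_I^*$ and $V^*_J$ have singular values at least $\sqrt{n/2}$, and $X^*_{IJ}$ has $r$ singular values in $[n/2,2n]$.

Let $P,Q$ project onto the column spaces of $U_I^*,V_J^*$. Let $Q'$ project onto an $r$-dimensional subspace of $\mathbb R^J$ containing the restrictions to $J$ of all rows of $X$. Put $K=\mathrm{Id}-Q'$ and $\gamma=\|Q-Q'\|_F=\sqrt2\|QK\|_F$.

Suppose that $\Sigma$ is a sum of matrices $zz^\top$, each $z$ having at most $\eta n$ nonzeros. Lemma III.1 gives
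$$\operatorname{tr}(Pg(\Sigma))\le\delta\operatorname{tr}g(\Sigma),\qquad\operatorname{tr}(Q'g(\Sigma))\le2\delta\operatorname{tr}g(\Sigma)+2\gamma^2,\tag{8}$$
when the $z$ are supported on $I$ and on $J$, respectively. The second bound uses $\|Q'g(\Sigma)^{1/2}\|_F\le\|Qg(\Sigma)^{1/2}\|_F+\gamma$.

*Step 1: $\gamma\lesssim\tau$.* Write $\Delta_{IJ}=Z+N$, where $Z$ holds the entries of magnitude above $\tau$. Each row and column of $Z$ has fewer than $\eta n$ nonzeros, and $\|N\|_F\le n\tau$. Put
$$\Pi_1=g\Big(\frac{ZZ^\top}{\delta n^2}\Big),\qquad\Pi_2=g\Big(\frac{Z^\top Z}{\delta n^2}\Big),\qquad\kappa(Y)=\operatorname{tr}g\Big(\frac{YY^\top}{\delta n^2}\Big),$$
and $\kappa=\kappa(Z)$. Since $X_{IJ}K=0$,
$$X^*_{IJ}K=\Pi_1X^*_{IJ}K-(\mathrm{Id}-\Pi_1)(Z+N)K .$$
By (8), $\|\Pi_1X^*_{IJ}\|_F\le2n\sqrt{\delta\kappa}$. The singular value decomposition of $Z$ gives $\|(\mathrm{Id}-\Pi_1)Z\|_F\le n\sqrt{\delta\kappa}$. The left side has Frobenius norm at least $\frac n2\|QK\|_F$. Therefore
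$$\gamma\le9\sqrt{\delta\kappa}+3\tau.\tag{9}$$

For a projector $O$ and $\Sigma\succeq0$, Jensen's inequality in an eigenbasis of $O\Sigma O$ gives $\operatorname{tr}g(O\Sigma O)\ge\operatorname{tr}(Og(\Sigma))$. Let $Z_1=(\mathrm{Id}-P)Z$. Apply this inequality on each side, using $Z_1^\top Z_1\preceq Z^\top Z$ and the operator monotonicity of $g$. With (8), we get
$$\kappa(Z_1K)\ge\kappa-\operatorname{tr}(P\Pi_1)-\operatorname{tr}(Q'\Pi_2)\ge(1-3\delta)\kappa-2\gamma^2 .$$
Also $Z_1K=-(\mathrm{Id}-P)NK$, so $\kappa(Z_1K)\le\tau^2/\delta$. By (9), $(1-327\delta)\kappa\le(36+1/\delta)\tau^2$. Hence $\gamma\lesssim\tau$.

*Step 2: individual rows.* For each $i\le n$, let $x_i$ be row $i$ of $\Delta$ restricted to $J$. Let $z_i$ hold its entries of magnitude above $\tau_i$, so $\|x_i-z_i\|\le\sqrt n\tau_i$. Put $\xi_i=\|Kx_i\|/\sqrt n$. Since $K$ annihilates the restricted rows of $X$,
$$\sum_i\xi_i^2=\|U^*V_J^{*\top}K\|_F^2/n\lesssim n\tau^2 .$$

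Let $b_i=4\|Kz_i\|^2+n\tau^2$. This is positive whenever $z_i\ne0$. Indeed, if $\tau=0$, then $Q'=Q$ and $\|Qz_i\|^2\le\delta\|z_i\|^2$.

Following the idea of D-optimal design [18], maximize
$$\log\det(\mathrm{Id}+\Sigma)-\sum_iw_ib_i,\qquad\Sigma=\sum_iw_iz_iz_i^\top,$$
over $w_i\ge0$, omitting the zero vectors. The maximum is attained. At it, $z_i^\top(\mathrm{Id}+\Sigma)^{-1}z_i\le b_i$, with equality if $w_i>0$. Using $\Sigma\succeq g(\Sigma)$ and (8),
$$\operatorname{tr}g(\Sigma)=\sum_iw_ib_i\ge4\operatorname{tr}(K\Sigma)\ge4(1-2\delta)\operatorname{tr}g(\Sigma)-8\gamma^2 .$$
So $\operatorname{tr}g(\Sigma)\lesssim\tau^2$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $1$. Then $\operatorname{rank}\Pi\lesssim\tau^2$ and $\mathrm{Id}-\Pi\preceq2(\mathrm{Id}+\Sigma)^{-1}$. It follows that
$$\|(\mathrm{Id}-\Pi)x_i\|\le\sqrt n\tau_i+\sqrt{2b_i}\lesssim\sqrt n(\tau_i+\xi_i+\tau).$$

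*Step 3: the factorization.* Put $\hat V=V_J^*(V_J^{*\top}V_J^*)^{-1}$, and define $\hat U$ likewise. Both have norm at most $\sqrt{2/n}$. By Step 2 and its transpose,
$$X\hat V=U^*+A'+L',\qquad X^\top\hat U=V^*+B+L''.$$
Here $L',L''$ have rank $\lesssim\tau^2$, $\|A_i'\|\lesssim\tau_i+\xi_i+\tau$, and $B$ satisfies the corresponding bound.

Let $G=\hat U^\top X\hat V=\mathrm{Id}+\hat U^\top A'+\hat U^\top L'$. As $\hat U$ is supported on $I$, we have $\|\hat U^\top A'\|_F\lesssim\tau$. Delete $\hat U^\top L'$, and the singular components of $\hat U^\top A'$ above $1/2$. This gives $G'$ with
$$\|G'-\mathrm{Id}\|\le\tfrac12,\qquad\|G'-\mathrm{Id}\|_F\lesssim\tau,\qquad\operatorname{rank}(G-G')\lesssim\tau^2 .$$
Write $X=UV^\top$ with $r$ columns. Then
$$X-X\hat VG'^{-1}\hat U^\top X=U\big(\mathrm{Id}-V^\top\hat VG'^{-1}\hat U^\top U\big)V^\top .$$
For square matrices, $\mathrm{Id}-YY'$ and $\mathrm{Id}-Y'Y$ have equal rank. So the middle factor has the rank of $\mathrm{Id}-G'^{-1}G$, which is $\lesssim\tau^2$. Thus $X=(U^*+A')G'^{-1}(V^*+B)^\top+L$ with $\operatorname{rank}L\lesssim\tau^2$.

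Take $A=A'G'^{-1}+U^*(G'^{-1}-\mathrm{Id})$. The last term has Frobenius norm $\lesssim\sqrt n\tau$, which proves the first claim.

*Step 4: scale $t$.* By the definition of the quantiles,
$$\frac1n\sum_i\min(\tau_i,t)\le\frac{t\mu}\eta,\qquad\min(\tau,t)\le\frac{t\mu}{\eta^2},\tag{10}$$
and likewise for columns. If $\tau>t$, then $\mu\ge\eta^2$, and $I=J=\emptyset$ satisfies (6).

If $\tau\le t$, let $D$ and $D'$ be diagonal with entries $t/\max(\tau_i,t)$ and $t/\max(\tau_j',t)$. By (10) and the first claim,
$$\|DA\|_{\rm av}\lesssim t\mu,\qquad\|DA\|_F^2\lesssim nt^2\mu,\qquad\operatorname{rank}L\lesssim t^2\mu,\tag{11}$$
and the same bounds hold for $D'B$. Then $I=\{i:\tau_i\le t\}$ and $J=\{j:\tau_j'\le t\}$ satisfy (6). ∎

### C. Lemma III.3

*Proof.* Condition on $U^*,V^*$, and rescale so that $t=1$. Let $\chi$ be the expression in square brackets. Note that
$$\max_{i,j}|Y_{ij}|\lesssim n\sqrt\rho\,\|Y\|_\#.\tag{12}$$
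If $\chi\ge2/\epsilon$, the claim holds because $\Omega$ is $2$-sparse. If $0<\chi<n^{-2}$, then $L=0$, and by (12) both sides scale linearly as $Y$ is enlarged until $\chi=n^{-2}$. It therefore suffices to show, for each dyadic $\mu\in[n^{-2},4/\epsilon]$, that the left side is $\lesssim\mu\sqrt{\rho\log n/d}$ whenever $\chi\le\mu$.

Put $k=\lfloor\mu\rho\rfloor$, so $\operatorname{rank}L\le k$. If $k=0$, let $L_0=0$. Otherwise obtain $L_0$ by clipping the entries of $L$ to $[-2n^2,2n^2]$ and rounding down to multiples of $n^{-2}$. By (12), clipping does not change $\min(|Y+L|,1)$. Rounding changes the left side by at most $3n^{-2}$, which is negligible as $\mu\ge1/\rho$. The entries of $L$ are quadratic polynomials in $2nk$ variables. By Warren's bound, there are at most $n^{Cnk}$ possible $L_0$.

Fix $L_0$, and let $f_{ij}(Y)=\min(|[Y+L_0]_{ij}|,1)$. Put
$$T=\sup\Big|\sum_{i,j}(W_{ij}-p)f_{ij}(Y)\Big|,$$
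over all $Y$ with $\|Y\|_\#\le\mu$ and $m_1(Y+L_0)\le2\mu$. The summands are bounded by $b=1$ if $k\ge1$, and by $b=Cn\sqrt\rho\,\mu$ if $k=0$. Each sum has variance at most $2bnd\mu$.

Let $\Xi$ be $W$ with independent random signs. Subtract one fixed member of the class, and apply symmetrization and contraction [19]. Computing the dual norm of $\|\cdot\|_\#$ gives
$$\mathbb ET\lesssim\sqrt{bnd\mu}+\mu n\,\mathbb E\max\Big\{\max_i\|[\Xi V^*]_i\|,\ \max_j\|[\Xi^\top U^*]_j\|,\ \sqrt\rho\|\Xi\|\Big\}.$$
Each quantity in the maximum is the norm of a sum of independent centered terms of norm $\lesssim\sqrt\rho$, with variance parameter $\lesssim d\rho$. By the matrix Bernstein inequality [20], the expectation is $\lesssim\sqrt{d\rho\log n}$.

Apply Talagrand's inequality with $x=C(nk+1)\log n$. In both cases $bx\lesssim n\mu\rho\log n$. Hence $T\lesssim nd\mu\sqrt{\rho\log n/d}$. Divide by $nd$, and take a union bound over $L_0$ and $\mu$. ∎

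### D. Proposition III.4

*Proof.* Let $\mu=m_t(\Delta)$. If $\mu\ge\eta^2/2$, apply Lemma III.3 with $Y=0$ and $L=\Delta$. It gives $m_t^\Omega(\Delta)\ge\mu-3\epsilon\ge\mu/2$ for small $\epsilon$.

Otherwise, by (10), at most $n\mu/\eta<\eta n/2$ rows have $\tau_i>t$, and likewise for columns. In particular $\tau\le t$. Take $D,D'$ from (11).

A row with $\tau_i>t$ has at least $\eta n/2$ entries of magnitude at least $\tau_i$ in columns with $\tau_j'\le t$. These entries have magnitude at least $t$ in $D\Delta D'$. The same holds with rows and columns exchanged, and entries with $\tau_i,\tau_j'\le t$ are unchanged. Hence $m_t(D\Delta D')\ge\eta\mu/2$.

With $\tilde A=DA$ and $\tilde B=D'B$,
$$D\Delta D'=\tilde AV^{*\top}+U^*\tilde B^\top+R+DLD',$$
$$R=\tilde A\big((D'-\mathrm{Id})V^*\big)^\top+(D-\mathrm{Id})U^*\tilde B^\top+\tilde A\tilde B^\top .$$
We have $\|(D-\mathrm{Id})U^*\|_F^2\lesssim n\mu\rho$, and likewise for $V^*$. So (11) and $t\le\sqrt\rho$ give $\|R\|_*\lesssim n\sqrt\rho\,t\mu$. The first three terms of $D\Delta D'$ thus have $\#$-norm $\lesssim t\mu$, and the last has rank $\lesssim\rho\mu$. By Lemma III.3,
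$$m_t^\Omega(\Delta)\ge m_t^\Omega(D\Delta D')\ge\eta\mu/4-C\epsilon\mu .$$
Here $C$ does not depend on $\epsilon$, so a small $\epsilon$ completes the proof. ∎

### E. Proposition III.5

*Proof.* Put $u=\min(t,s)$, $\mu=m_u(\Delta)$, $a=m_t^\Omega(\Delta)$ and $b=m_s^\Omega(\Delta)$. Proposition III.4 and monotonicity give
$$\mu\lesssim a+b,\qquad u\mu\lesssim\min(ta,sb).$$
Take $I,J$ from (6) at scale $u$. Positions outside $I\times J$ contribute $\lesssim\alpha(a+b)$ to $m_t^S(\Delta)$.

Write $B_J=B'+B''$, where $B''$ holds the singular components above $\sqrt n$. Then $\Delta_{IJ}=T+R+L'$, where
$$T=(A_IV^{*\top}+U^*B_J^\top)_{IJ},\qquad R=A_IB'^\top,\qquad L'=L_{IJ}+A_IB''^\top .$$
By (6), $\|R\|_*\lesssim nu^2\mu$ and $k\equiv\operatorname{rank}L'\lesssim u^2\mu\lesssim s^2b$. By (4),
$$m_t^S(T+R)\lesssim(\sqrt\alpha+\alpha s)u\mu/t\lesssim\sqrt\beta\,a .$$

It remains to treat $L'$. By (4), $m_t^\Omega(T)\lesssim a$. Since $\|B'\|\le\sqrt n$, we have $\langle R\rangle\le\|A_I\|_{\rm av}\lesssim u\mu$. Also $\|R\|_\#\lesssim u\mu$. So Lemma III.3 gives $m_t^\Omega(R)\lesssim a$. By subadditivity, $m_t^\Omega(L')\lesssim a$. Lemma III.3 and $s^4\le\rho$ now give
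$$m_t(L')\lesssim a+k/\rho\lesssim a+b/s^2 .$$

We use barycentric spanners [21]. Repeat the following $h=\lceil n/s^2\rceil$ times: among the remaining columns of $L'$, remove a basis of their span with maximal volume. By Cramer's rule, a surviving column $j$ is a combination of each removed basis with coefficients in $[-1,1]$. With $f(x)=\min(|x|/t,1)$, subadditivity gives
$$f(L'_{ij})\le\frac1h\sum_lf(L'_{il}) .$$
At most $hk$ columns were removed. Therefore
$$m_t^S(L')\le\frac{\alpha n}h\,m_t(L')+\frac{\alpha hk}n\lesssim\beta a+\alpha b .$$
Adding the three contributions proves the Proposition. ∎

### F. Proposition III.6

*Proof.* Let $\mu=m_{\sqrt\rho}(\Delta)$. Call a row of $U$ or $V$ *heavy* if its squared norm exceeds $\Lambda\rho$, where $\Lambda\ge1$ is chosen below. Let $h$ be the sum of the squared norms of the heavy rows. Take $I,J$ from (6) at scale $\sqrt\rho$, and remove the heavy indices. With $\omega=n\rho\mu+h/\Lambda$, we have $\rho(|I^c|+|J^c|)\lesssim\omega$. Until $\Lambda$ is fixed, constants do not depend on it.

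Let $\tilde A=A_I-U^*_{I^c}$, $\tilde B=B_J-V^*_{J^c}$ and $Y=(U^*+\tilde A)(V^*+\tilde B)^\top$. Then $X_{IJ}=Y+L_{IJ}$. With $k=\operatorname{rank}L_{IJ}$, (6) gives
$$\sqrt\rho\sum_i\|\tilde A_i\|+\|\tilde A\|_F^2+nk\lesssim\omega,$$
and likewise for $\tilde B$.

Let $E$ be $X^*$ with its nonzero singular values replaced by $1$. As $E=U^*(U^{*\top}U^*)^{-1}U^{*\top}E$, the rows of $EV^*$ have norm $\lesssim\sqrt\rho$. So do those of $E^\top U^*$. Expanding $Y$, we obtain
$$\|Y\|_*\ge\operatorname{tr}(E^\top Y)\ge\|X^*\|_*-C\omega .$$

Let $y$ be the sum of the $k$ largest singular values of $Y$. Then
$$y\le(1.1\sqrt{nk}+\|\tilde A\|_F)(1.1\sqrt{nk}+\|\tilde B\|_F)\lesssim\omega .$$
The $k$ largest singular values of $Y+L_{IJ}$ sum to at least $\|L_{IJ}\|_*-y$. By Weyl's inequality $\sigma_l(Y+L_{IJ})\ge\sigma_{l+k}(Y)$, the others sum to at least $\|Y\|_*-2y$. Consequently,
$$\frac{\|U\|_F^2+\|V\|_F^2}2\ge\frac h2+\|X_{IJ}\|_*\ge\frac h2+\|X^*\|_*+\|L_{IJ}\|_*-C\omega .$$
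Fix $\Lambda\ge4C$. By Proposition III.4, a large $C_1$ gives
$$n\Gamma\ge h/4+\|L_{IJ}\|_*+n\rho\mu\ge0.\tag{13}$$

By (4) and (6), positions in $I\times J$ contribute $\lesssim\alpha(\rho\mu+\|L_{IJ}\|_*/n)$ to $\langle\Delta\rangle_S$. For the others, use $|\Delta_{ij}|\le C\rho+\frac12(\|U_i\|^2+\|V_j\|^2)$. They contribute $\lesssim\alpha(\omega+h)/n$. By (13), both contributions are $\lesssim\alpha\Gamma$. ∎

### G. Theorem III.7

*Proof.* Let $s=\alpha_\phi(\rho)^{-1/2}\in[1,\rho^{1/4}]$, so $\beta=\alpha s^2\le c_2$. Put $\nu=\phi(\sqrt\rho)/\rho$ and $\Phi=\langle\phi(\Delta)\rangle_\Omega$. By (5),
$$\phi(x)\le\psi(x)+s^2\nu x,\qquad\psi=\min(\phi,s^2\phi(s)).$$
Integrate Proposition III.5 against the measure (3) of $\psi$. Using (2),
$$\langle\psi(\Delta)\rangle_S\lesssim\sqrt\beta\,\Phi+\beta\phi(s)m_s^\Omega(\Delta)\lesssim\sqrt\beta\,\Phi .$$
With Proposition III.6, this gives $\langle\phi(\Delta)\rangle_S\lesssim\sqrt\beta\,\Phi+\beta\nu\Gamma$.

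Now replace $X^*$ by $X$ in the loss. By subadditivity, a position in $S$ changes the loss by at least $-\phi(|\Delta_{ij}|)$. Any other observed position changes it by at least $\phi(|\Delta_{ij}|)-2\phi(|N_{ij}|)$. By (2), the change in the regularizer, divided by $nd$, is at least $c_1\nu\Gamma-c_1C_1\Phi$. Taking $c_1=1/(4C_1)$,
$$\frac{H(U,V)-H^*}{nd}\ge\Big(\frac34-C\sqrt\beta\Big)\Phi+(c_1-C\beta)\nu\Gamma-2\langle\phi(N)\rangle_\Omega .$$
For small $c_2$, this is at least $\Phi/2-2\langle\phi(N)\rangle_\Omega$.

Finally, the measure (3) of $\phi(\min(\cdot,\sqrt\rho))$ is supported on $(0,\sqrt\rho]$. Integrating Proposition III.4 gives $\langle\phi(\min(|\Delta|,\sqrt\rho))\rangle\lesssim\Phi$. ∎

### H. Theorem III.8

*Proof.* For each $k\le r$, fix a partition of the indices into $k$ nearly equal blocks. Since $d/k\ge C_0\log n$, we may assume that every row and column has between $d/(2k)$ and $2d/k$ observed positions in its diagonal block.

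Let $a=\alpha_\phi(r)$ and $\nu=\phi(\sqrt r)/r$. By (4) and (2), $\langle\phi(X^*)\rangle_\Omega\lesssim\phi(\sqrt r)$. So for every $M$,
$$H(0,0)-H^*\le Cnd\,\phi(\sqrt r)-0.8\lambda nr .$$
It therefore suffices to treat $\lambda\le C_3d\nu$, for an absolute $C_3$.

Take $C_2\ge6$. As $2a\le1$ violates (5), some $x>0$ satisfies
$$\phi((2a)^{-1/2})+\nu x<2a\phi(x).\tag{14}$$
Let $k=\lceil2/\alpha\rceil$, so $k\le3/(C_2a)\le1/(2a)\le r$. Let $O$ be the indicator matrix of the $k$ diagonal blocks. It has rank $k$ and nuclear norm $n$. The matrix $M=X^*+xO$ is $\alpha$-corrupted.

Let $X^\circ$ be the sum of the last $k$ rank-one terms of $U^*V^{*\top}$. Then $X=M-X^\circ$ has rank at most $r$. We have $\|X^\circ\|_*\le2nk$, and $\langle\phi(X^\circ)\rangle_\Omega\lesssim\phi(\sqrt k)$ by (4) and (2). For the best factorization of $X$,
$$\frac{H-H^*}{nd}\le C\phi(\sqrt k)+C_3\nu(2k+x)-\frac{\phi(x)}{2k}.$$
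Since $\nu k\le\phi(\sqrt k)$, (14) bounds the right side by $(C-C_2/6)\,a\phi(x)$. This is negative for large $C_2$. ∎

### I. Proposition IV.1

*Proof.* Keep $\nu$ and $C_3$ from the previous proof. Let $3/r\le\alpha\le1$ and $\alpha\phi'(0+)>6C_3\nu$. Choose $x>0$ with $\alpha\phi(x)>6C_3\nu x$.

Put $k=\lceil2/\alpha\rceil\le3/\alpha\le r$, and obtain $M$ by adding $x$ to $X^*$ on just one of the $k$ diagonal blocks, of side $n'$. Then $M$ is $\alpha$-corrupted and has rank at most $r+1$, so it can be fitted exactly. For $\lambda\le C_3d\nu$, its best factorization satisfies
$$H-H^*\le n'd\big(C_3\nu x-\alpha\phi(x)/6\big)<0 .$$
For larger $\lambda$, the zero matrix beats the truth as before. ∎
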